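\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\def\tC{\mathcal{C}}
\def\tE{\mathcal{E}}
\def\tP{\mathcal{P}}
\def\tT{\mathcal{T}}
\def\tX{\mathcal{X}}
\def\tY{\mathcal{Y}}
\def\md{\bm{d}}
\def\ms{\bm{s}}
\def\bbR{\mathbb{R}}
\newcommand{\Fn}[1]{\lVert#1\rVert_F}
\newcommand{\Sn}[1]{\lVert#1\rVert_{\mathrm{sp}}}
\DeclareMathOperator{\Unfold}{Unfold}
\DeclareMathOperator{\SVD}{SVD}

\title{A short proof of the spectral rate in high rank tensor estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Wang showed that a tensor generated by an analytic function of latent variables is close to a tensor of polylogarithmic rank. From this they proved that a double-projection spectral algorithm estimates such a tensor, of order $m$ and dimension $d$, with mean square error $d^{-m/2}$ up to logarithms. We give short proofs of both results. The algorithm is analyzed by applying one elementary inequality twice: if one projection retains more of the data than another, then it cannot lose much more of the signal. No perturbation theory for singular subspaces is needed. The argument applies to arbitrary signals, improves a logarithmic factor, and shows that a single projection already attains the rate. The bound for the least-square estimator follows from the same inequality.
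\end{abstract}

\section{Introduction}\label{sec:intro}

Multiway arrays from imaging, genomics and network studies are routinely denoised by low rank methods, although their signals seldom have low rank. \citet{LW} explained this practice through a model in which each entry is an analytic function of unobserved vectors, one vector for each index.

Their main estimation theorem \citep[Theorem~5]{LW} concerns a polynomial-time method, the double-projection spectral estimator (DSE). Consider a tensor $\Theta$ with $d_*$ entries, largest dimension $\bar d$ and latent dimension at most $\bar s$, observed in standard Gaussian noise. The theorem states that, with high probability,
\begin{equation}\label{eq:LW}
\Fn{\hat\Theta^{\rm DSE}-\Theta}^2\lesssim d_*^{1/2}\log^{\bar s}(d_*/\bar d)+\bar d\log^{2\bar s}(d_*/\bar d).
\end{equation}
The difficulty is that the model provides no gap between singular values. The singular subspaces of $\Theta$ may therefore be impossible to estimate, even though $\Theta$ itself can be estimated well.

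\subsection{Our contributions}

We prove \eqref{eq:LW} for the same algorithm and the same choice of rank, for all orders and for unequal dimensions. Table~\ref{tab:comp} compares the two proofs.

First, we never estimate a subspace. We track only the amount of signal that a projection discards, and Lemma~\ref{lem:compare} controls this amount by expanding a square. The one result quoted from random matrix theory is the classical bound on the extreme singular values of a Gaussian matrix.

Second, we prove the underlying approximation theorem \citep[Theorem~1]{LW} in two paragraphs. The piecewise Taylor construction is that of Lee and Wang; what changes is the remainder estimate and the rank count.

Third, the shorter argument gives more. It yields an oracle inequality for every signal, replaces $\log^{2\bar s}$ by $\log^{\bar s}$ in \eqref{eq:LW}, and covers both the higher-order SVD (HOSVD) and the least-square estimator \citep[Theorem~2]{LW}. The two lower bounds of Lee and Wang, their Theorems~3 and~4, are separate results that we neither use nor reprove.

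\begin{table}[h]
\centering\small
\caption{Ingredients in the two proofs of \eqref{eq:LW}.}\label{tab:comp}
\begin{tabular}{l|p{6.9cm}|p{5.4cm}}
Step & \citet{LW} & This paper\\\hline
Approximation & Taylor polynomials; cellwise Hadamard decomposition of the unfoldings & Taylor polynomials; dimension of one function space\\\hline
First SVD & Split into strong and weak directions; perturbation bound for subspaces of unequal dimensions & Lemma~\ref{lem:compare}\\\hline
Second SVD & Truncated signal; products of principal cosines; a further perturbation bound & Lemma~\ref{lem:compare} again
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph*{Spectral methods for tensors}
The closest works are \citet{LW} and \citet{HLWZ}. The latter gives a gap-free bound for the double projection when the signal has exactly low rank, and Lee and Wang extend that analysis to approximately low rank signals, using estimates of \citet{CZ}. Sharper bounds are available for strong signals. \citet{LRYZ} assume a lower bound on the singular values and a good initialization. \citet{Kumar} allow high rank signals of order three, but assume a singular value gap. These assumptions can fail in the latent variable model.

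\paragraph*{Basic inequalities}
Comparing an empirical optimizer with a competitor is a standard device. It has been used for the reconstruction error of principal component analysis \citep{BBZ,RW}, for empirical projections of Gaussian matrices \citep{Rohde}, and for reduced rank regression \citep{BSW}, where the noise is also restricted to a fixed subspace. Lemma~\ref{lem:compare} is an inequality of this type. Our contribution is to apply it at both stages of the DSE, with the output of the first stage as the competitor for the second.

\paragraph*{Noise bounds and approximation}
The near isotropy of the Gram matrix of a wide noise matrix is the known source of the term $d_*^{1/2}$ \citep{ZT,CZ}. The bound on the correlation between noise and low rank tensors is also known \citep{HWZ,LRYZ}; we include the usual covering proof. Polynomial approximation of latent variable matrices appears in \citet{Xu} and \citet{UT}.

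\subsection{Notation and organization}

Tensors lie in $\bbR^{d_1\times\cdots\times d_m}$, where $m\ge2$ and all $d_k\ge 2$, and $\Fn{\cdot}$ is the norm of the entrywise inner product. Put $d_*=\prod_k d_k$, $\bar d=\max_k d_k$ and $\underline d=\min_k d_k$. The $d_k\times(d_*/d_k)$ matrix $\Unfold_k(\tT)$ has the mode-$k$ fibers of $\tT$ as its columns, and $\tT\times_k A$ is obtained by applying the matrix $A$ to each such fiber. A tensor has \emph{rank at most $r$} if all $m$ unfoldings do. For matrices, $\Sn{\cdot}$ is the spectral norm and $\SVD_r(\cdot)$ is any choice of $r$ leading left singular vectors. The constant $C_m$ depends only on $m$, and $\lesssim$ hides constants that do not depend on the tensor dimensions.

Given an integer $r\ge1$, set $r_k=\min(r,d_k)$. A \emph{mode-$k$ projection} is a map $\tT\mapsto\tT\times_k UU^T$, where $U\in\bbR^{d_k\times r_k}$ has orthonormal columns. A \emph{Tucker projection} is a product $P_1\cdots P_m$ of one such map for each mode. The factors commute, so all these maps are orthogonal projections of the tensor space. Every tensor in the range of a Tucker projection has rank at most $r$, and every tensor of rank at most $r$ lies in such a range. For each $k$,
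\begin{equation}\label{eq:modes}
\Fn{\Theta-P_k\Theta}\le\Fn{\Theta-P_1\cdots P_m\Theta}\le\sum_{j=1}^m\Fn{\Theta-P_j\Theta}.
\end{equation}
The first inequality holds by inclusion of ranges. The second follows from the identity $I-P_1\cdots P_m=\sum_jP_1\cdots P_{j-1}(I-P_j)$.

Sections~\ref{sec:model}--\ref{sec:dse} state the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:disc} contains a short discussion. The noise estimates are proved in the Appendix.

\section{The latent variable model}\label{sec:model}

\subsection{Model formulation}

The data are $\tY=\Theta+\tE$, where $\Theta$ is deterministic and the entries of $\tE$ are independent $N(0,1)$ variables. Fix $M>0$ and positive integers $\ms=(s_1,\ldots,s_m)$, with sum $S$ and maximum $\bar s$. We write $\Theta\in\tP(\md,\ms,M)$ if
\[
\Theta(i_1,\ldots,i_m)=f\big(a^{(1)}_{i_1},\ldots,a^{(m)}_{i_m}\big)
\]
for some points $a^{(k)}_i\in[-1,1]^{s_k}$ and some smooth function $f$ on $[-1,1]^S$ such that
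\begin{equation}\label{eq:analytic}
\text{every partial derivative of $f$ of total order $\ell\ge0$ is at most $M^\ell\ell!$ in absolute value.}
\end{equation}
In place of $\ell!$, Lee and Wang use the product of the factorials of the orders of differentiation in the $m$ arguments. That product is at most $\ell!$, so our class contains theirs.

\subsection{The first result: log-rank approximation}

\begin{thm}[Entrywise approximation]\label{thm:rank}
Let $N=\lceil eMS\rceil$. For each $\Theta\in\tP(\md,\ms,M)$ and each integer $r\ge1$, some tensor $\tX$ of rank at most $r$ satisfies
\[
\|\Theta-\tX\|_\infty\le\exp\big(-\lfloor r^{1/\bar s}/N\rfloor\big).
\]
In particular, with $c=1/(2N)$,
\begin{equation}\label{eq:approx}
\|\Theta-\tX\|_\infty\le 2\exp(-cr^{1/\bar s}),
\end{equation}
and the factor $2$ can be dropped whenever $r\ge N^{\bar s}$.
\end{thm}

\begin{rmk}[Small ranks]
Lee and Wang state \eqref{eq:approx} without a prefactor for all $r$, but a prefactor is necessary for small $r$. The function $1-2x^2y^2$ meets their assumptions with $M=4$, and the latent values $0,1$ give $\Theta=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Any matrix at entrywise distance less than $1$ from $\Theta$ has negative determinant, and hence rank two. This correction does not affect any rate.
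\end{rmk}

Let $\delta_r$ be the Frobenius distance from $\Theta$ to the closed set of tensors of rank at most $r$. For the latent variable model we use the rank of Lee and Wang, rounded up:
\begin{equation}\label{eq:r}
r=\big\lceil c^{-\bar s}\log^{\bar s}(d_*/\bar d)\big\rceil,
\end{equation}
where $c>0$ is any constant for which \eqref{eq:approx} holds. This rank is polylogarithmic in $\bar d$, and so
\begin{equation}\label{eq:small}
\delta_r^2\le 4d_*(\bar d/d_*)^2\le4\bar d,\qquad r\lesssim\log^{\bar s}(d_*/\bar d),\qquad r^m\lesssim\bar d.
\end{equation}

\section{Statistical rate via least-square estimation}\label{sec:lse}

Let $\hat\Theta^{\rm LSE}$ minimize $\Fn{\tY-\tT}$ over tensors $\tT$ of rank at most $r$.

\begin{thm}[Upper bound for the LSE]\label{thm:lse}
For any tensor $\Theta$ and any $r\ge1$, with probability at least $1-e^{-r\bar d}$,
\[
\Fn{\hat\Theta^{\rm LSE}-\Theta}^2\le C_m\big(\delta_r^2+r^m+r\bar d\big).
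\]
If $\Theta\in\tP(\md,\ms,M)$ and $r$ is given by \eqref{eq:r}, the right side is $\lesssim\bar d\log^{\bar s}(d_*/\bar d)$.
\end{thm}

\section{Computational rate via double-projection spectral estimation}\label{sec:dse}

The DSE computes two singular value decompositions for each mode $k$:
\[
\tilde U_k=\SVD_{r_k}\big(\Unfold_k(\tY)\big),\qquad
\hat U_k=\SVD_{r_k}\big(\Unfold_k(\tY\times_{j\ne k}\tilde U_j^T)\big).
\]
Let $\tilde P_k$ and $\hat P_k$ be the corresponding mode-$k$ projections. The HOSVD \citep{DDV} stops after the first stage and the DSE after the second:
\[
\hat\Theta^{\rm HOSVD}=\tilde P_1\cdots\tilde P_m\tY,\qquad \hat\Theta^{\rm DSE}=\hat P_1\cdots\hat P_m\tY.
\]

\begin{thm}[Main theorem: upper bound for the DSE]\label{thm:dse}
For any tensor $\Theta$ and any $r\ge1$, with probability at least $1-(4m+1)e^{-\underline d/2}$,
\begin{equation}\label{eq:oracle}
\Fn{\hat\Theta^{\rm DSE}-\Theta}^2\le C_m\big(\delta_r^2+r^m+r\bar d+rd_*^{1/2}\big).
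\end{equation}
If $\Theta\in\tP(\md,\ms,M)$ and $r$ is given by \eqref{eq:r}, then on the same event
\begin{equation}\label{eq:rate}
\Fn{\hat\Theta^{\rm DSE}-\Theta}^2\lesssim\big(d_*^{1/2}+\bar d\big)\log^{\bar s}(d_*/\bar d).
\end{equation}
Both bounds also hold for $\hat\Theta^{\rm HOSVD}$.
\end{thm}

The bound \eqref{eq:rate} implies \eqref{eq:LW}. When all dimensions equal $d$, dividing by $d_*$ gives the mean square error $d^{-m/2}\log^{\bar s}d$.

\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

\begin{proof}
Put $\ell=\lfloor r^{1/\bar s}/N\rfloor$. If $\ell=0$, take $\tX=0$; the claims follow from $|f|\le1$ and $cr^{1/\bar s}<1/2$. Otherwise $\ell\ge cr^{1/\bar s}$, and it suffices to achieve error $e^{-\ell}$. Partition $[-1,1]$ into $N$ equal intervals, and $[-1,1]^S$ into the product cells. On each cell let $g$ be the Taylor polynomial of $f$ of total degree $\ell-1$ about the center $z$. For $x$ in that cell, $M\|x-z\|_1\le MS/N\le 1/e$. By \eqref{eq:analytic}, the $\ell$th derivative of $t\mapsto f(z+t(x-z))$ is bounded by $\ell!\,(M\|x-z\|_1)^\ell$. Taylor's theorem in one variable gives $|f(x)-g(x)|\le e^{-\ell}$.

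Define $\tX$ by evaluating $g$ at the latent points. With all other arguments frozen, $g$ is a function of its $k$th argument that is, on each of the $N^{s_k}$ cells of $[-1,1]^{s_k}$, a polynomial of degree less than $\ell$ in each coordinate. Such functions form a space of dimension $(N\ell)^{s_k}\le r$, which does not depend on the frozen arguments. Thus the mode-$k$ fibers of $\tX$ span a space of dimension at most $r$.
\end{proof}

\subsection{Two lemmas on projections}

Call a pair $(P,Q)$ of orthogonal projections of the tensor space \emph{$t$-good}, for $t\ge0$, if
\begin{equation}\label{eq:good}
\langle(P-Q)\Theta,\tE\rangle\le t\,\Fn{(P-Q)\Theta}
\qquad\text{and}\qquad
\Fn{P\tE}^2-\Fn{Q\tE}^2\le t^2.
\end{equation}

\begin{lem}[Comparison of projections]\label{lem:compare}
If $(P,Q)$ is $t$-good and $\Fn{P\tY}\ge\Fn{Q\tY}$, then
\[
\Fn{\Theta-P\Theta}\le\Fn{\Theta-Q\Theta}+3t.
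\]
\end{lem}

\begin{proof}
Put $a=\Fn{\Theta-P\Theta}$ and $b=\Fn{\Theta-Q\Theta}$. Then $\Fn{P\Theta}^2-\Fn{Q\Theta}^2=b^2-a^2$ and $\Fn{(P-Q)\Theta}\le a+b$. Expanding $\tY=\Theta+\tE$ gives
\[
0\le\Fn{P\tY}^2-\Fn{Q\tY}^2\le b^2-a^2+2t(a+b)+t^2.
\]
Hence $(a-t)^2\le(b+t)^2+t^2\le(b+2t)^2$.
\end{proof}

The second lemma supplies $t$. It is uniform over the projections, so these may depend on the data. Set
\[
D=(2r)^m+2r\sum_k d_k,\qquad \xi^2=8D\big(1+\log(4m+5)\big),\qquad \tau^2=18r\big(d_*^{1/2}+\bar d\big).
\]

\begin{lem}[Noise bounds]\label{lem:noise}\leavevmode
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-D}$, every pair of Tucker projections is $\xi$-good, and $\Fn{P\tE}\le\xi$ for every Tucker projection $P$.
\item[(ii)] With probability at least $1-4me^{-\underline d/2}$, for all $k$, every pair of mode-$k$ projections is $\tau$-good.
\end{enumerate}
\end{lem}

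The proof is in the Appendix. In the next two subsections, $Q=Q_1\cdots Q_m$ is a Tucker projection whose range contains a best approximation to $\Theta$ of rank at most $r$. Thus $\Fn{\Theta-Q_k\Theta}\le\Fn{\Theta-Q\Theta}\le\delta_r$ for all $k$.

\subsection{Proof of Theorem~\ref{thm:lse}}

\begin{proof}
Let $P$ be a Tucker projection whose range contains $\hat\Theta^{\rm LSE}$. The whole range is feasible, so $\hat\Theta^{\rm LSE}=P\tY$. Since $Q\tY$ is also feasible, Pythagoras' theorem gives $\Fn{P\tY}\ge\Fn{Q\tY}$. On the event of Lemma~\ref{lem:noise}(i), Lemma~\ref{lem:compare} yields
\[
\Fn{P\tY-\Theta}\le\Fn{\Theta-P\Theta}+\Fn{P\tE}\le\delta_r+4\xi.
\]
Squaring proves the first claim, and \eqref{eq:small} gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dse}}

\begin{proof}
Work on the intersection of the two events in Lemma~\ref{lem:noise}, which has the stated probability because $D\ge\underline d$. Write $\tilde P=\tilde P_1\cdots\tilde P_m$ and $\tilde P_{-k}=\prod_{j\ne k}\tilde P_j$.

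\emph{First SVD.} By the variational property of leading singular vectors, $\tilde P_k$ maximizes $\Fn{P\tY}$ over mode-$k$ projections $P$. Lemma~\ref{lem:compare} for the pair $(\tilde P_k,Q_k)$ gives $\Fn{\Theta-\tilde P_k\Theta}\le\delta_r+3\tau$. By \eqref{eq:modes},
\begin{equation}\label{eq:first}
\Fn{\Theta-\tilde P\Theta}\le m(\delta_r+3\tau).
\end{equation}

\emph{Second SVD.} In the same way, $\hat P_k$ maximizes $\Fn{P\tilde P_{-k}\tY}=\Fn{(P\tY)\times_{j\ne k}\tilde U_j^T}$ over mode-$k$ projections $P$. One candidate is $P=\tilde P_k$, so $\Fn{\hat P_k\tilde P_{-k}\tY}\ge\Fn{\tilde P\tY}$. Both $\hat P_k\tilde P_{-k}$ and $\tilde P$ are Tucker projections. Hence \eqref{eq:modes} and Lemma~\ref{lem:compare} give
\begin{equation}\label{eq:second}
\Fn{\Theta-\hat P_k\Theta}\le\Fn{\Theta-\hat P_k\tilde P_{-k}\Theta}\le\Fn{\Theta-\tilde P\Theta}+3\xi.
\end{equation}

\emph{Conclusion.} Combining \eqref{eq:modes}, \eqref{eq:first} and \eqref{eq:second},
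\[
\Fn{\hat\Theta^{\rm DSE}-\Theta}\le\sum_{k=1}^m\Fn{\Theta-\hat P_k\Theta}+\Fn{\hat P_1\cdots\hat P_m\tE}\le m^2(\delta_r+3\tau)+(3m+1)\xi.
\]
Likewise, \eqref{eq:first} gives $\Fn{\hat\Theta^{\rm HOSVD}-\Theta}\le m(\delta_r+3\tau)+\xi$. Squaring proves \eqref{eq:oracle} for both estimators, and \eqref{eq:rate} follows from \eqref{eq:small}.
\end{proof}

\section{Discussion}\label{sec:disc}

\textbf{Origin of the two rates.} The LSE and the first SVD obey the same inequality. They differ in the term $\Fn{P\tE}^2-\Fn{Q\tE}^2$, which measures how much a projection can gain by fitting noise. For Tucker projections this term is at most of order $r^m+r\bar d$. A single-mode projection leaves the other modes uncompressed, and this produces the extra term $rd_*^{1/2}$.

\textbf{Role of the second projection.} The first stage already attains the rate \eqref{eq:rate}, and \eqref{eq:second} shows that the second stage preserves it. The second stage can still be more accurate for particular signals, as the simulations of \citet{LW} and the strong-signal results of \citet{LRYZ} indicate.

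\begin{thebibliography}{99}\small

\bibitem[Blanchard et~al.(2007)]{BBZ}
Blanchard, G., O.~Bousquet, and L.~Zwald (2007). Statistical properties of kernel principal component analysis. \emph{Machine Learning} 66.

\bibitem[Bunea et~al.(2011)]{BSW}
Bunea, F., Y.~She, and M.~H. Wegkamp (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Annals of Statistics} 39.

\bibitem[Cai and Zhang(2018)]{CZ}
Cai, T.~T. and A.~Zhang (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Annals of Statistics} 46.

\bibitem[Davidson and Szarek(2001)]{DS}
Davidson, K.~R. and S.~J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I. North-Holland.

\bibitem[De~Lathauwer et~al.(2000)]{DDV}
De~Lathauwer, L., B.~De~Moor, and J.~Vandewalle (2000). A multilinear singular value decomposition. \emph{SIAM Journal on Matrix Analysis and Applications} 21.

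\bibitem[Han et~al.(2022a)]{HLWZ}
Han, R., Y.~Luo, M.~Wang, and A.~R. Zhang (2022a). Exact clustering in tensor block model: Statistical optimality and computational limit. \emph{Journal of the Royal Statistical Society, Series B} 84.

\bibitem[Han et~al.(2022b)]{HWZ}
Han, R., R.~Willett, and A.~R. Zhang (2022b). An optimal statistical and computational framework for generalized tensor estimation. \emph{Annals of Statistics} 50.

\bibitem[Kumar et~al.(2025)]{Kumar}
Kumar, S., X.~Luo, H.~Xu, C.~M. Madrid~Padilla, O.~H. Madrid~Padilla, and D.~Wang (2025). Optimal bias-variance tradeoff in matrix and tensor estimation. arXiv:2509.17382.

\bibitem[Lee and Wang(2023)]{LW}
Lee, C. and M.~Wang (2023). Statistical and computational rates in high rank tensor estimation. arXiv:2304.04043.

\bibitem[Luo et~al.(2021)]{LRYZ}
Luo, Y., G.~Raskutti, M.~Yuan, and A.~R. Zhang (2021). A sharp blockwise tensor perturbation bound for orthogonal iteration. \emph{Journal of Machine Learning Research} 22.

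\bibitem[Rei{\ss} and Wahl(2020)]{RW}
Rei{\ss}, M. and M.~Wahl (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Annals of Statistics} 48.

\bibitem[Rohde(2011)]{Rohde}
Rohde, A. (2011). Accuracy of empirical projections of high-dimensional Gaussian matrices. arXiv:1107.5481.

\bibitem[Udell and Townsend(2019)]{UT}
Udell, M. and A.~Townsend (2019). Why are big data matrices approximately low rank? \emph{SIAM Journal on Mathematics of Data Science} 1.

\bibitem[Vershynin(2012)]{V}
Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press.

\bibitem[Xu(2018)]{Xu}
Xu, J. (2018). Rates of convergence of spectral methods for graphon estimation. In \emph{International Conference on Machine Learning}. arXiv:1709.03183.

\bibitem[Zheng and Tomioka(2015)]{ZT}
Zheng, Q. and R.~Tomioka (2015). Interpolating convex and non-convex tensor decompositions via the subspace norm. In \emph{Advances in Neural Information Processing Systems}. arXiv:1503.05479.

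\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:noise}}

We use two textbook facts. First, by comparison of volumes, the unit ball of an $n$-dimensional normed space contains an $\varepsilon$-net with at most $(1+2/\varepsilon)^n$ points. Second, if $G$ is a $p\times n$ matrix of independent $N(0,1)$ entries, then with probability at least $1-2e^{-p/2}$,
\begin{equation}\label{eq:gauss}
\sqrt n-2\sqrt p\le\|G^Tu\|_2\le\sqrt n+2\sqrt p\qquad\text{for all unit vectors }u\in\bbR^p.
\end{equation}
This is \citet[Theorem~II.13]{DS}, or \citet[Corollary~5.35]{V}, with deviation parameter $\sqrt p$. For $n<p$ the lower bound is trivial.

\begin{proof}[Proof of (i)]
Consider the form $F=\langle\tE,\tC\times_1A_1\cdots\times_mA_m\rangle$, which is linear in each of its $m+1$ arguments. Let $F^*$ be its maximum over $\tC\in\bbR^{2r\times\cdots\times2r}$ with $\Fn{\tC}\le1$ and $A_k\in\bbR^{d_k\times2r}$ with $\Sn{A_k}\le1$. These balls have total dimension $D$. Take a $1/(2m+2)$-net of each; the product net has at most $(4m+5)^D$ points. Moving the arguments of a maximizer to the nets one at a time changes $F$ by at most $F^*/2$ in total, so $F\ge F^*/2$ at some net point. At each net point, $F$ is a centered Gaussian variable of variance at most one. Therefore
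\[
\mathbb{P}(F^*>\xi)\le(4m+5)^De^{-\xi^2/8}=e^{-D}.
\]

Every tensor of norm one and rank at most $2r$ has the form $\tC\times_1A_1\cdots\times_mA_m$ above: take for $A_k$ an orthonormal basis of the span of its mode-$k$ fibers, padded with zero columns. So $F^*\le\xi$ implies $\langle\tT,\tE\rangle\le\xi\Fn{\tT}$ for all $\tT$ of rank at most $2r$. For Tucker projections $P$ and $Q$, the choice $\tT=(P-Q)\Theta$ gives the first condition in \eqref{eq:good}. The choice $\tT=P\tE$ gives $\Fn{P\tE}\le\xi$, and hence the second.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $k$ and put $p=d_k$, $n=d_*/d_k$ and $E=\Unfold_k(\tE)$. Let the columns of $V$ be an orthonormal basis of the row space of $\Unfold_k(\Theta)$. Since $V$ is deterministic, $EV$ is a standard Gaussian matrix with $p$ rows and at most $p$ columns. With probability at least $1-4e^{-p/2}$, the bounds \eqref{eq:gauss} hold for both $E$ and $EV$; in particular, $\Sn{EV}\le3\sqrt p$. On this event, let $P$ and $Q$ be any mode-$k$ projections.

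The matrix $W=\Unfold_k((P-Q)\Theta)$ has rank at most $2r$ and satisfies $W=WVV^T$. By duality of the nuclear and spectral norms,
\[
\langle W,E\rangle=\langle WV,EV\rangle\le\sqrt{2r}\,\Fn{W}\Sn{EV}\le\tau\Fn{W}.
\]
Next, let $(u_i)$ and $(v_i)$ be orthonormal bases of the two $r_k$-dimensional subspaces defining $P$ and $Q$. Factoring each difference of squares and using \eqref{eq:gauss},
\[
\Fn{P\tE}^2-\Fn{Q\tE}^2=\sum_{i=1}^{r_k}\big(\|E^Tu_i\|_2^2-\|E^Tv_i\|_2^2\big)\le r\cdot4\sqrt p\,\big(2\sqrt n+4\sqrt p\big)\le\tau^2,
\]
because $np=d_*$. A union bound over $k$ finishes the proof.
\end{proof}

\end{document}
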